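\documentclass[final,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\VCc}[1]{\mathrm{VC}_{#1\text{-}\mathrm{con}}}
\newcommand{\VCe}[1]{\mathrm{VC}_{#1\text{-}\mathrm{edge}}}
\newcommand{\claimend}{\hfill$\lozenge$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{Sharper Bounds on the VC-Dimension of Graphs\\ with Respect to $k$-Connected Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\ell(G)$ be the maximum number of leaves in a spanning tree of a connected graph $G$. Munaro proved that, if $k\ge2$ and $d\ge1$ vertices are shattered by the $k$-connected subgraphs of $G$, then $\ell(G)-d\ge k-1$. We extend this to $k$-edge-connected subgraphs and show that, for $k\ge3$, the gap $\ell(G)-d$ grows at least linearly with $d$ in planar graphs and in graphs of bounded degree. For all $3\le k<\Delta$ and $d\ge1$, the least gap in a graph of maximum degree at most $\Delta$ is $k+kd/(\Delta-k)^{k/(k-1)}$, up to absolute constant factors. These factors tend to $1$ if first $d$ and then $k$ tends to infinity. For $k$-connected subgraphs, with $k\ge3$ and $g\ge k-1$ fixed, we also express the least maximum degree allowing a gap of at most $g$, asymptotically in $d$, through a hypergraph Tur\'an density. For $k=2$, Munaro's bound is attained by outerplanar graphs of maximum degree $4$.
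\end{abstract}

\end{frontmatter}

\section{Introduction}

A set system \emph{shatters} a set $A$ if each subset of $A$ is the intersection of $A$ with a member of the system. The largest size of a shattered set is the \emph{VC-dimension}, named after Vapnik and Chervonenkis \cite{VC71}. A graph carries many natural set systems. Haussler and Welzl \cite{HW87} looked at the closed neighbourhoods, and Kranakis, Krizanc, Ruf, Urrutia and Woeginger \cite{KKRUW97} at the vertex sets of subgraphs of a given type, such as stars, paths or trees. Here the type is given by a connectivity requirement.

\begin{definition}
For a graph $G$, let $\VCc{k}(G)$ be the largest size of a set shattered by the vertex sets of the $k$-connected subgraphs of $G$, or $0$ if there is no such subgraph. Define $\VCe{k}(G)$ in the same way from the $k$-edge-connected subgraphs.
\end{definition}

Graphs are finite and simple. A $k$-connected graph has more than $k$ vertices, and a $k$-edge-connected graph has at least two. Hence $\VCc{k}(G)\le\VCe{k}(G)$. The two can be far apart: if $k,n\ge2$ and $G$ consists of $n$ copies of $K_{k+1}$ sharing one vertex, then $\VCc{k}(G)=1$ and $\VCe{k}(G)\ge n-1$. For a connected graph $G$, we write $\ell(G)$ for the maximum number of leaves in a spanning tree. Undefined terms are as in \cite{Diestel}.

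Kranakis et al.\ \cite{KKRUW97} showed that the VC-dimension with respect to connected subgraphs is $\ell(G)$ or $\ell(G)+1$, and Simon \cite{Simon} proved the same for the recursive teaching dimension. For higher connectivity, the best upper bound we know of is the following.

\begin{theorem}[Munaro \cite{Munaro}]\label{munaro}
Let $k\ge2$ and let $G$ be connected with $\VCc{k}(G)\ge1$. Then $\VCc{k}(G)\le\ell(G)-k+1$.
\end{theorem}

Munaro also showed that equality occurs for every value $\ell(G)\ge2k$, so any better bound must involve more than $k$ and $\ell(G)$. His examples consist of a clique of order $k+1$ with many vertices attached to it, and their maximum degree is linear in $\ell(G)$. This raises the question of what a graph close to equality must look like, and how much can be gained for other graphs.

\subsection{Our results}

In Section~\ref{sec:bounds} we prove Theorem~\ref{munaro} for the larger parameter $\VCe{k}$. The proof is short and uses only the subsets of size one and two of a shattered set. For $k\ge3$ we add a stability statement: if a shattered set has size $\ell(G)-g$, then all its vertices but one have $k$ neighbours in a common set of size $O((g+1)^{1-1/k}\ell(G)^{1/k})$.

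Section~\ref{sec:degree} contains the main result. For $3\le k<\Delta$, put
\[
\theta=\theta(k,\Delta)=\frac{k}{(\Delta-k)^{k/(k-1)}}.
\]
We show that every connected graph of maximum degree at most $\Delta$ satisfies
\[
\VCc{k}(G)\le\VCe{k}(G)\le1+\frac{\ell(G)}{1+c_k\theta},
\]
where $c_k\ge1/81$ and $c_k\to1$ as $k\to\infty$. For no pair $(k,\Delta)$ can $c_k$ be replaced by more than $1+O(\ln k/k)$. Moreover, for every $d\ge1$, the least value of $\ell(G)-d$ over such graphs with a shattered set of size $d$ is $\Theta(k+\theta d)$, with absolute constants. Section~\ref{sec:planar} gives a multiplicative bound for planar graphs when $k\ge3$, and shows that both multiplicative bounds fail for $k=2$.

In Section~\ref{sec:turan} we fix $k\ge3$ and ask how large the maximum degree must be for $\VCc{k}(G)$ to lie within a given constant of $\ell(G)$. We answer this asymptotically in terms of a Tur\'an density. In particular, the least maximum degree of a graph with $\VCc{k}(G)=d$ attaining equality in Theorem~\ref{munaro} is $(1+o(1))\,k\,(k!)^{-1/k}d^{1-1/k}$. The upper bounds for connected graphs of positive VC-dimension are collected below.

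\begin{center}
\begin{tabular}{@{}lllr@{}}\toprule
Subgraphs & Graph $G$ & Upper bound & Reference\\\midrule
connected & any & $\ell(G)+1$ & \cite{KKRUW97}\\
$k$-connected, $k\ge2$ & any & $\ell(G)-k+1$ & \cite{Munaro}\\
$k$-edge-connected, $k\ge2$ & any & $\ell(G)-k+1$ & Theorem~\ref{additive}\\
$k$-edge-connected, $3\le k<\Delta$ & $\Delta(G)\le\Delta$ & $1+\ell(G)/(1+c_k\theta)$ & Theorem~\ref{main}\\
$k$-edge-connected, $k\ge3$ & planar & $1+\frac{76}{77}\ell(G)$ & Theorem~\ref{planar}\\\bottomrule
\end{tabular}
\end{center}

\section{Bounds on the VC-dimension}\label{sec:bounds}

We produce leaves as neighbours of connected sets. Let $H$ be a connected graph. A non-empty set $X\subseteq V(H)$ is \emph{connected} if $H[X]$ is, and $N_H(X)$ is the set of vertices outside $X$ with a neighbour in $X$. A set $S$ is a \emph{leaf set} of $H$ if $V(H)\setminus S$ is a connected dominating set. The following is standard; see for example \cite{Simon}.

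\begin{fact}\label{leaf}
Subsets of leaf sets are leaf sets. If $X$ is connected, then $H$ has a leaf set of size $|N_H(X)|$. If $|V(H)|\ge3$, then the largest size of a leaf set is $\ell(H)$.
\end{fact}

For the second assertion, note that if $X$ is not dominating, then some vertex of $N_H(X)$ has a neighbour outside $X\cup N_H(X)$, and adding this vertex to $X$ does not decrease $|N_H(X)|$.

\begin{fact}\label{side}
Let $F$ be $k$-edge-connected, let $a\in V(F)$, and let $K$ be a component of $F-a$. Then $F[V(K)\cup\{a\}]$ is $k$-edge-connected. In particular, $a$ has at least $k$ neighbours in $K$, and $\delta(K)\ge k-1$.
\end{fact}

This holds because an edge cut of $F[V(K)\cup\{a\}]$ is also an edge cut of $F$: put the remaining vertices on the side of $a$.

Call a non-empty set $A\subseteq V(G)$ \emph{$k$-admissible} if there are $k$-edge-connected subgraphs $G_a$, for $a\in A$, and $G_{ab}$, for distinct $a,b\in A$, with $V(G_a)\cap A=\{a\}$ and $V(G_{ab})\cap A=\{a,b\}$. Every non-empty shattered set is $k$-admissible. For each $a\in A$ we fix a component $C(a)$ of $G-A$ which contains a component of $G_a-a$, and call it the \emph{home} of $a$. By Fact~\ref{side}, $a$ has at least $k$ neighbours in its home.

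As in \cite{KKRUW97,Munaro}, we often use a vertex $r\in A$ as a root. Let $H_r$ be the component of $G-(A\setminus\{r\})$ containing $r$. It consists of $r$ and the components of $G-A$ in which $r$ has a neighbour. By Fact~\ref{side} applied to $G_{ra}$, every $a\in A\setminus\{r\}$ has at least $k$ neighbours in $H_r$.

\begin{theorem}\label{additive}
Let $k\ge2$ and let $A$ be $k$-admissible in a connected graph $G$. Then $\ell(G)\ge|A|+k-1$. Hence $\VCe{k}(G)\le\ell(G)-k+1$ whenever $\VCe{k}(G)\ge1$.
\end{theorem}

\begin{proof}
By Fact~\ref{leaf}, it suffices to find a connected set $X$ with $|N_G(X)|\ge|A|+k-1$.

Suppose first that there is only one home $C$. It has a vertex of degree at least $k-1$, and so a leaf set $S$ of size $k-1$. Let $X=V(C)\setminus S$. Every vertex of $A$ has at least $k$ neighbours in $C$, so $N_G(X)\supseteq A\cup S$.

Suppose next that there are two homes $C(r)\ne C(b)$, and that every vertex of $A$ has a neighbour in every home. Let $X=V(C(b))\cup\{r\}$. Then $N_G(X)$ contains $A\setminus\{r\}$ and $k$ vertices of $C(r)$.

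In the remaining case, some $r\in A$ has no neighbour in some home $C(b)$. Then $b\ne r$, and $C(b)$ is disjoint from $H_r$. Since $r$ has degree at least $k$ in $H_r$, this graph has a leaf set $S$ of size $k-1$. Every vertex of $A\setminus\{r\}$ has a neighbour in $V(H_r)\setminus S$. So $X=(V(H_r)\setminus S)\cup\{b\}$ is connected, and $N_G(X)$ contains $A\setminus\{r,b\}$, the set $S$, and $k$ vertices of $C(b)$. These are $|A|+2k-3\ge|A|+k-1$ distinct vertices.
\end{proof}

For $k\ge3$ we can do better. The plan is to find a subgraph $H$ which has a large leaf set, and to keep as much of that set as possible without cutting off a vertex of $A$. We use two known bounds. The first extends a theorem of Kleitman and West \cite{KW91}, and the second refines one of Caro, West and Yuster \cite{CWY00}.

\begin{theorem}\label{known}
Let $H$ be a connected graph with at least three vertices.
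\begin{itemize}
\item[(a)] \textup{(Bankevich and Karpov \cite{BK12})} At most $4\ell(H)$ vertices of $H$ have degree different from $2$.
\item[(b)] \textup{(Alon \cite{Alon})} If $\delta(H)\ge k-1\ge2$, then $\ell(H)\ge\bigl(1-\frac{\ln k+4}{k}\bigr)|V(H)|$.
\end{itemize}
\end{theorem}

When $k=3$, our subgraph may have many vertices of degree $2$. A \emph{thread} of $H$ is a component of the subgraph induced by these vertices. A \emph{skeleton} of $H$ is a set consisting of all vertices of degree different from $2$ and of $\min\{3,|V(P)|\}$ vertices from each thread $P$.

\begin{lemma}\label{skeleton}
Let $M$ be a skeleton of a connected graph $H$ with at least three vertices.
\begin{itemize}
\item[(a)] $|M|\le19\ell(H)$.
\item[(b)] If $F$ is a graph with $\delta(F)\ge k\ge3$, and $a\in V(F)\setminus V(H)$ satisfies $F-a\subseteq H$, then $a$ has at least $k$ neighbours in $M$.
\end{itemize}
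\end{lemma}

\begin{proof}
(a) We may assume that $H$ is not a cycle. Let it have $n_1$ vertices of degree different from $2$ and $n_2$ threads, and take a spanning tree. At most $\ell(H)$ threads contain a leaf of the tree. Every other thread has all its incident edges in the tree. Replacing each of these threads by an edge gives a forest on the $n_1$ vertices, so $n_2\le\ell(H)+n_1$. By Theorem~\ref{known}(a), $|M|\le n_1+3n_2\le19\ell(H)$.

(b) We may assume that some neighbour of $a$ is outside $M$, and so lies on a thread $P$ with more than three vertices. A vertex of $P$ which belongs to $F$ has degree at most $3$ in $F$. Hence $k=3$, and any such vertex is adjacent in $F$ to $a$ and to both of its neighbours in $H$. Moving along $P$, we see that all of $P$ is adjacent to $a$, including its three vertices in $M$.
\end{proof}

\begin{lemma}\label{core}
Let $k\ge3$, let $A$ be $k$-admissible in a connected graph $G$ with $\Delta(G)\le\Delta$, let $r\in A$, and put $B=A\setminus\{r\}$. There is a connected subgraph $H$ of $G-B$ with $\delta(H)\ge k-1$ such that:
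\begin{itemize}
\item[(a)] every vertex of $B$ has at least $k$ neighbours in any skeleton of $H$;
\item[(b)] $(\Delta-k)|V(H)|\ge k|B|$;
\item[(c)] for every $p\in[0,1]$,
\[
\ell(G)\ge|B|+p\,\ell(H)-p^k\min\Bigl\{|B|,\ \frac{\Delta-k+1}{k}\,\ell(H)\Bigr\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $a\in B$, let $K_a$ be the component of $G_{ra}-a$ containing $r$, and let $F_a=G_{ra}[V(K_a)\cup\{a\}]$. By Fact~\ref{side}, $F_a$ is $k$-edge-connected. Let $H$ be the union of $G_r$ and all the $K_a$. It is connected and has minimum degree at least $k-1$. Lemma~\ref{skeleton}(b), applied to $F_a$, gives (a).

For (b), start with $G_r$ and add the graphs $F_a$ one at a time. We follow the sum of $\deg(w)-k$ over the vertices $w\notin B$ of the current graph, degrees being taken in that graph. Initially the sum is non-negative. When $F_a$ is added, each new vertex has degree at least $k$. Both the old and the new vertices of $F_a$ form non-empty sets, since $r$ is old and $a$ is new. So at least $k$ edges of $F_a$ join these sets. These edges are new and their old ends are not in $B$, so the sum increases by at least $k$. At the end it is at least $k|B|$ and at most $(\Delta-k)|V(H)|$.

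For (c) we use the deletion method, as in Spencer's bound for independent sets in hypergraphs \cite{Spencer}. Let $L$ be a leaf set of $H$ of size $\ell(H)$. For each $a\in B$, choose a set $e_a$ of $k$ neighbours of $a$ in $H$. A vertex of $H$ has at most $\Delta-k+1$ neighbours in $B$, so the number of $a$ with $e_a\subseteq L$ is at most the minimum in (c). Select each vertex of $L$ independently with probability $p$, and then discard one vertex from each fully selected $e_a$. The remaining set $S$ is a leaf set of $H$ containing no $e_a$. Hence $N_G(V(H)\setminus S)\supseteq B\cup S$ and $\ell(G)\ge|B|+|S|$. Taking expectations gives (c).
\end{proof}

The first consequence holds for all connected graphs. It says that a shattered set of size close to $\ell(G)$ must be attached to a small set of vertices, as it is in Munaro's examples.

\begin{corollary}\label{stability}
Let $k\ge3$ and let $A$ be $k$-admissible in a connected graph $G$, with $|A|=\ell(G)-g$. There is a set $M$ of at most $38(g+1)^{1-1/k}\ell(G)^{1/k}$ vertices such that every vertex of $A$, with at most one exception, has at least $k$ neighbours in $M$.
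\end{corollary}

\begin{proof}
Apply Lemma~\ref{core} with $p=((g+1)/\ell(G))^{1/k}$. Part (c) gives $p\,\ell(H)\le g+1+p^k|B|\le2(g+1)$. By Lemmas~\ref{skeleton}(a) and~\ref{core}(a), any skeleton of $H$ will do.
\end{proof}

\section{Graphs of bounded degree}\label{sec:degree}

Throughout this section $3\le k<\Delta$ and $D=\Delta-k$, so that $\theta=kD^{-k/(k-1)}$. Smaller values of $\Delta$ are of no interest, since a connected graph of maximum degree at most $k$ has no proper $k$-edge-connected subgraph. Put
\[
\lambda_3=\frac1{38},\qquad\lambda_k=\max\Bigl\{\frac14,\ 1-\frac{\ln k+4}{k}\Bigr\}\quad(k\ge4),\qquad c_k=\Bigl(1-\frac1k\Bigr)2^{-1/(k-1)}\lambda_k.
\]
Then $c_3>1/81$, $c_k>1/7$ for $k\ge4$, and $c_k=1-O(\ln k/k)$.

\begin{theorem}\label{main}
Let $3\le k<\Delta$ and let $G$ be a connected graph of maximum degree at most $\Delta$. Every $k$-admissible set $A$ satisfies $\ell(G)\ge(1+c_k\theta)(|A|-1)$. Hence
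\[
\VCc{k}(G)\le\VCe{k}(G)\le1+\frac{\ell(G)}{1+c_k\theta}.
\]
\end{theorem}

\begin{proof}
Take $B$ and $H$ from Lemma~\ref{core}. We first check that
\begin{equation}\label{eq:lH}
\ell(H)\ge\lambda_k\,k|B|/D.
\end{equation}
For $k\ge4$ we have $\delta(H)\ge k-1\ge3$, so $\ell(H)\ge\lambda_k|V(H)|$ by Theorem~\ref{known}, and Lemma~\ref{core}(b) applies. For $k=3$, let $M$ be a skeleton of $H$. Counting the edges between $B$ and $M$ gives $3|B|\le(D+1)|M|\le38D\,\ell(H)$.

Now use Lemma~\ref{core}(c) with $p=(2D)^{-1/(k-1)}$. Since $\Delta-k+1\le2D$, it gives
\[
\ell(G)\ge|B|+\Bigl(1-\frac1k\Bigr)(2D)^{-1/(k-1)}\ell(H).
\]
By \eqref{eq:lH}, this is at least $(1+c_k\theta)|B|$.
\end{proof}

We now show that $\theta$ is the right function. For $d\ge1$, let $\mu_k(d,\Delta)$ be the minimum of $\ell(G)-d$ over all connected graphs $G$ with $\Delta(G)\le\Delta$ and $\VCc{k}(G)\ge d$. Theorem~\ref{munaro} says that $\mu_k(d,\Delta)\ge k-1$.

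\begin{theorem}\label{tight}
Let $3\le k<\Delta$.
\begin{itemize}
\item[(a)] For every $d\ge1$, we have $\max\{k-1,\ \theta d/123\}\le\mu_k(d,\Delta)\le k+2+6\theta d$.
\item[(b)] As $d\to\infty$, the lower and upper limits of $\mu_k(d,\Delta)/(\theta d)$ are both $1+O(\ln k/k)$, with an absolute implied constant.
\end{itemize}
Both statements remain true if $\mu_k$ is defined with $\VCe{k}$.
\end{theorem}

The examples come from hypergraphs. By a \emph{$k$-graph} we mean a $k$-uniform hypergraph, with repeated edges allowed. Its independence number $\alpha$ is the largest size of a vertex set containing no edge. The next construction generalizes the one in \cite{Munaro}, where the hypergraph has $k+1$ vertices.

\begin{lemma}\label{construction}
Let $\mathcal H$ be a $k$-graph with $d\ge1$ edges, maximum degree at most $D$, and an even number $m>k$ of vertices. There is a connected graph $G$ with $\Delta(G)\le D+k$, $\VCc{k}(G)\ge d$ and $\ell(G)\le d+\alpha(\mathcal H)$.
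\end{lemma}

\begin{proof}
Place a $k$-regular $k$-connected graph on $V(\mathcal H)$; one exists because $m>k$ is even \cite{Harary}. For each edge $e$, add a vertex $a_e$ with neighbourhood $e$. Adding a vertex of degree $k$ preserves $k$-connectivity, so the $d$ new vertices are shattered. Let $S$ be a leaf set of the resulting graph $G$. If $e\subseteq S$, then $a_e$ has no neighbour in the connected dominating set $V(G)\setminus S$. That set would have to be $\{a_e\}$, which is impossible as $m>k$. Hence $|S\cap V(\mathcal H)|\le\alpha(\mathcal H)$.
\end{proof}

The condition on $m$ can always be met by adding at most two isolated vertices, which raises $\alpha$ by at most $2$.

\begin{proof}[Proof of Theorem~\ref{tight}]
We prove the lower bounds for $\VCe{k}$ and the upper bounds for $\VCc{k}$. Suppose $\VCe{k}(G)\ge d$, and let $g=\ell(G)-d$. Theorems~\ref{additive} and~\ref{main} give $g\ge k-1\ge2$ and $g+1\ge c_k\theta(d-1)$. This proves the lower bound in (b). Since $\theta\le k\le g+1$, it also gives $\theta d\le82(g+1)\le123g$.

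For the upper bound in (a), let $q\ge k$ be the largest integer with $\binom{q-1}{k-1}\le D$. Then $D<\binom{q}{k-1}\le(\mathrm eq/(k-1))^{k-1}$, so $q\ge(k-1)D^{1/(k-1)}/\mathrm e$. Let $\mathcal K$ be the complete $k$-graph on $\{1,\dots,q\}$ with each edge repeated $\lfloor D/\binom{q-1}{k-1}\rfloor$ times. It is regular of degree between $D/2$ and $D$, so it has $h\ge qD/(2k)$ edges. Take $\lfloor d/h\rfloor$ disjoint copies. Their union has independence number at most
\[
\frac{(k-1)d}{h}\le\frac{2k(k-1)d}{qD}\le2\mathrm e\,\theta d\le6\theta d.
\]
If more edges are needed to reach $d$, take them from one further copy in increasing order of their largest vertex, and keep only the vertices they cover. If $j$ is the largest vertex used, all $k$-subsets of $\{1,\dots,j-1\}$ are present, so this part has independence number at most $k$. Lemma~\ref{construction} now gives (a).

For the upper bound in (b) we may assume, by (a), that $k$ is large. By taking disjoint copies and applying Lemma~\ref{construction}, it suffices to find one $k$-graph $\mathcal K$ of maximum degree at most $D$ with
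\begin{equation}\label{eq:block}
\alpha(\mathcal K)\le(1+O(\ln k/k))\,\theta\,|E(\mathcal K)|.
\end{equation}
We use a crude form of a construction of Frankl and R\"odl \cite{FR85}; see also \cite{Sid97,LP25}. Let $s=k^2$ and $n=\binom sk$, and take $n$ colours. Choose each $k$-set of colours independently with probability $p=s\ln n/n$. The expected number of $s$-sets of colours containing no chosen set is at most $n^s(1-p)^n\le1$. Adding one $k$-set for each of these, we find a family $\mathcal F$ of at most $p\binom nk+1$ sets of $k$ colours such that every $s$-set of colours contains a member of $\mathcal F$.

Now let
\[
q=\bigl\lfloor(s-k)(D/k^5)^{1/(k-1)}\bigr\rfloor=(1-O(\ln k/k))\,sD^{1/(k-1)},
\]
and colour $q$ vertices independently and uniformly at random. Declare a $k$-set of vertices to be an edge if it repeats a colour or if its set of colours is in $\mathcal F$. Any $s$ vertices contain an edge. A given $k$-set is an edge with probability at most
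\[
\frac{\binom k2+s\ln n+1}{n}\le\frac{k^2+2k^3\ln k}{n}\le\frac{k^4}{n}.
\]
So some colouring gives at most $k^4\binom qk/\binom sk\le k^4(q/(s-k))^k$ edges. The average degree is then at most $k^5q^{k-1}/(s-k)^k\le D/(s-k)\le D/k$. Delete the at most $q/k$ vertices of degree greater than $D$, together with their edges. Then, as long as there are $k$ vertices of degree less than $D$, add an edge on them. The resulting $k$-graph $\mathcal K$ has $\alpha(\mathcal K)<s$ and at least
\[
(q-q/k-k)\frac Dk=(1-O(\ln k/k))\,\frac s\theta
\]
edges. This proves \eqref{eq:block}.
\end{proof}

\section{Planar graphs}\label{sec:planar}

In a planar graph, Euler's formula takes the place of the degree bound.

\begin{theorem}\label{planar}
If $G$ is a connected planar graph and $k\ge3$, then $\VCe{k}(G)\le1+\frac{76}{77}\ell(G)$.
\end{theorem}

\begin{proof}
Let $A$ be $k$-admissible, take $B$ and $H$ from Lemma~\ref{core}, and let $M$ be a skeleton of $H$. For each $a\in B$, keep three edges from $a$ to $M$. They form a bipartite planar graph, so $3|B|\le2(|B|+|M|)$. Hence $|B|\le2|M|\le38\ell(H)$.

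In this bipartite graph, replace each $a\in B$ by a triangle on its three neighbours. Adding the rest of $V(H)$ as isolated vertices, we get a planar graph on $V(H)$, which has a proper colouring with four colours by the Four Colour Theorem. Two colour classes together contain at least half of a largest leaf set of $H$. So $H$ has a leaf set $S$ of size at least $\ell(H)/2$ containing none of the triangles. Then $N_G(V(H)\setminus S)\supseteq B\cup S$, and $\ell(G)\ge|B|+\ell(H)/2\ge\frac{77}{76}(|A|-1)$.
\end{proof}

The assumption $k\ge3$ is needed both here and in Section~\ref{sec:degree}.

\begin{proposition}\label{two}
For every $d\ge3$ there is a connected outerplanar graph $G$ of maximum degree $4$ with $\VCc{2}(G)=d=\ell(G)-1$.
\end{proposition}

\begin{proof}
Take a cycle $v_1\cdots v_d$ and add vertices $a_1,\dots,a_d$, with $a_i$ adjacent to $v_i$ and $v_{i+1}$ (indices modulo $d$). The $a_i$ are shattered by $2$-connected subgraphs. For $i\ne j$, the pair $\{v_i,v_j\}$ separates $a_i$ from $a_j$, so a leaf set contains at most one vertex of the cycle. Hence $\ell(G)\le d+1$, and Theorem~\ref{additive} forces both equalities.
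\end{proof}

\section{Graphs close to equality}\label{sec:turan}

For $k\ge3$, Theorem~\ref{tight} shows that a bounded gap requires maximum degree of order $d^{1-1/k}$. For $k$-connected subgraphs we can identify the leading constant.

For $m\ge s\ge k$, the \emph{Tur\'an number} $T(m,s,k)$ is the least number of edges in a $k$-graph on $m$ vertices in which every $s$ vertices contain an edge. Double counting gives
\begin{equation}\label{eq:trivial}
T(m,s,k)\ge\binom mk\Big/\binom sk,
\end{equation}
and the limit $t(s,k)=\lim_{m\to\infty}T(m,s,k)/\binom mk$ exists \cite{KNS64}. Thus $t(s,k)>0$, and $t(k,k)=1$. Let $\Delta_k(d,g)$ be the least maximum degree of a connected graph $G$ with $\VCc{k}(G)\ge d$ and $\ell(G)\le d+g$.

\begin{theorem}\label{turan}
Fix integers $k\ge3$ and $g\ge k-1$. As $d\to\infty$,
\[
\Delta_k(d,g)=(1+o(1))\,k\Bigl(\frac{t(g+1,k)}{k!}\Bigr)^{1/k}d^{1-1/k}.
\]
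\end{theorem}

The upper bound comes from Lemma~\ref{construction}. For the lower bound we show that an extremal graph resembles that construction: one component of $G-A$ is adjacent to all of the shattered set $A$, and almost every $(g+1)$-subset of its skeleton is a leaf set.

\begin{proof}
Put $s=g+1$ and $t=t(s,k)$. Implied constants depend only on $k$ and $g$, and $d$ is large.

For the upper bound, let $m$ be the largest even integer with $T(m,s,k)\le d$. Then $m=(1+o(1))(k!\,d/t)^{1/k}$. In a $k$-graph attaining $T(m,s,k)$, any two degrees differ by at most $\binom{m-2}{k-2}$. This follows by Zykov symmetrization. Delete a vertex $u$, add a copy $v'$ of another vertex $v$, and add all $k$-sets containing both $v$ and $v'$. Every $s$ vertices still contain an edge, so minimality gives $\deg(u)\le\deg(v)+\binom{m-2}{k-2}$.

Now add edges, each on $k$ vertices of currently smallest degree, until there are $d$ edges. The bound on degree differences is preserved, so the maximum degree is at most $kd/m+\binom{m-2}{k-2}=(1+o(1))kd/m$. The independence number is at most $g$, and Lemma~\ref{construction} gives the upper bound.

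For the lower bound, let $G$ attain $\Delta=\Delta_k(d,g)$. By the above, $\Delta=O(d^{1-1/k})$. Let $A$ be a shattered set of size $d$, and choose the subgraphs $G_a$ and $G_{ab}$ to be $k$-connected. Then all of $G_a-a$ lies in the home $C(a)$. By Fact~\ref{leaf},
\begin{equation}\label{eq:gap}
|N_G(X)|\le d+g\quad\text{for every connected set }X.
\end{equation}

\begin{claim}\label{fewhomes}
There are at most $4s$ homes.
\end{claim}

Fix $r\in A$. Call a home \emph{inner} if it lies in $H_r$ and \emph{outer} otherwise. For each outer home choose one vertex of $A$ with that home, and let $W\subseteq A\setminus\{r\}$ be the set chosen. The connected set $V(H_r)\cup W$ has at least $d-1-|W|+k|W|$ neighbours, so $|W|\le s$ by \eqref{eq:gap}.

In each inner home $C'$, choose a vertex which is a leaf of a spanning tree of $G[V(C')\cup\{r\}]$. After discarding at most $|W|$ of these vertices, we have a set $Y$ such that each vertex of $W$ has a neighbour in $H_r-Y$. Let $X$ consist of $V(H_r)\setminus Y$, the set $W$ and the outer homes. Then $X$ is connected. Each vertex of $A$ has at least $k$ neighbours in its home, at most one of them in $Y$. So $N_G(X)$ contains $Y$ and $A\setminus(W\cup\{r\})$. By \eqref{eq:gap}, $|Y|\le s+|W|$, and there are at most $s+2|W|\le3s$ inner homes. \claimend

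\begin{claim}\label{onehome}
There is a home $C$ in which every vertex of $A$ has at least $k$ neighbours, and which is the home of all but $O(\Delta)$ vertices of $A$.
\end{claim}

By Lemma~\ref{skeleton}, a home $C'$ is the home of at most $19\Delta\ell(C')/k$ vertices. Call $C'$ \emph{large} if $\ell(C')\ge g+4$. By Claim~\ref{fewhomes}, only $O(\Delta)=o(d)$ vertices have a home which is not large. So there is a large home $C$.

We observe that no connected set $X$ disjoint from $V(C)$ satisfies $|X\cap A|\le1$ and $A\subseteq X\cup N_G(X)$. Otherwise, take $b\in A$ with a neighbour $u$ in $C$, and a leaf set $S$ of $C$ of size $g+3$ with $u\notin S$. The set $X\cup\{b\}\cup(V(C)\setminus S)$ is connected and has at least $(d-2)+(g+3)$ neighbours, contrary to \eqref{eq:gap}.

Suppose that some $a\in A$ has fewer than $k$ neighbours in $C$. For each $b\in A\setminus\{a\}$, the graph $G_{ab}$ contains $k$ internally disjoint paths from $a$ to $b$. One of them has its second vertex outside $C$. It avoids $C$ altogether, since its interior is empty or lies in one component of $G-A$. The union of these paths, without their ends $b$, is a set $X$ of the kind just excluded. Hence every vertex of $A$ has at least $k$ neighbours in $C$. The same would hold for a second large home, whose vertex set would again be an excluded set $X$. So $C$ is the only large home. \claimend

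Let $A_0=\{a\in A:C(a)=C\}$, and write $N_C(a)$ for the set of neighbours of $a$ in $C$. From now on, $M$ is a skeleton of $C$ and $m=|M|$. By Lemma~\ref{skeleton}(b),
\begin{equation}\label{eq:count}
\Delta m\ge k|A_0|=(1-o(1))kd.
\end{equation}
In particular, $m=\Omega(d^{1/k})$ and $\Delta=O(m^{k-1})$. Call a leaf set of $C$ \emph{free} if it contains no set $N_C(a)$ with $a\in A_0$, and let $f$ be the largest size of a free leaf set.

\begin{claim}\label{free}
Every leaf set of $C$ of size $s$ contains $N_C(a)$ for some $a\in A$. Moreover, $f=o(m)$.
\end{claim}

If the first statement failed for $S$, then $V(C)\setminus S$ would have $d+s$ neighbours, contrary to \eqref{eq:gap}. For each $a\in A$, fix a $k$-set $e_a\subseteq N_C(a)$. Every $s$-subset of a free leaf set contains $e_a$ for some $a\in A\setminus A_0$. So either $f<s$ or, by \eqref{eq:trivial}, $\binom fk\le\binom sk|A\setminus A_0|=O(m^{k-1})$. \claimend

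We next pass to a sparse certificate of connectivity, in the spirit of \cite{NI92}. Let $C^*$ be an edge-minimal spanning subgraph of $C$ such that, for every set $P$ of at most two vertices, the components of $C^*-P$ and of $C-P$ have the same vertex sets. Then $C^*$ has no $4$-connected subgraph, since any edge of such a subgraph could be deleted. By Mader's theorem \cite{Mader} (see \cite[Theorem~1.4.3]{Diestel}), every graph of average degree at least $12$ has a $4$-connected subgraph. So $C^*[M]$ has fewer than $6m$ edges. An edge between $M$ and $V(C)\setminus M$ meets a thread with three vertices in $M$, and each such thread meets at most eight of these edges. Therefore
\begin{equation}\label{eq:sparse}
\sum_{v\in M}\deg_{C^*}(v)=O(m).
\end{equation}

\begin{claim}\label{cuts}
Let $R$ be a leaf set of $C$ and let $Z=N_{C^*}(R)$. At most $30(|Z|+f)$ vertices of $M$ are cut vertices of $C-R$.
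\end{claim}

We may assume that the connected graph $C-R$ has a cut vertex. We use two observations.
\begin{itemize}
\item[(i)] If $U\subseteq V(C)\setminus(R\cup Z)$ and $P=N_{C-R}(U)$ has at most two vertices, then $N_C(U)=P$. This is because $U$ is a union of components of $C^*-P$, and hence of $C-P$.
\item[(ii)] Let $Y$ consist of non-cut vertices of $C-R$, taken from distinct blocks and having no neighbour in $R$. Then $Y$ is a leaf set of $C$. This is because each block stays connected and keeps its cut vertices when $Y$ is deleted, so that $C-R-Y$ is connected and dominates both $Y$ and $R$.
\end{itemize}

Let $\mathcal T$ be the tree of blocks and cut vertices of $C-R$. Its leaves are the end-blocks. Deleting from each end-block its cut vertex leaves disjoint non-empty sets, at most $|Z|$ of which meet $Z$. Choose one vertex from each of the other sets. By (i) and (ii), the chosen vertices form a leaf set $Y$ of $C$, and any two of them are separated in $C$ by a single vertex. For $a\in A_0$, the neighbours of $a$ in $G_a$ lie in the $2$-connected subgraph $G_a-a$ of $C$, so they are not all in $Y$. Thus $Y$ is free, and $\mathcal T$ has at most $|Z|+f$ leaves.

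Mark the nodes of $\mathcal T$ of degree different from $2$, the cut vertices in $Z$, and the blocks with a non-cut vertex in $Z$. The number $n_0$ of marked nodes is at most $2(|Z|+f)+|Z|$. The unmarked nodes form fewer than $n_0$ paths in $\mathcal T$. Along each path, list in order the cut vertices which belong to $M$. Divide each list into groups of ten consecutive entries, leaving at most nine over. If there are at most $f$ groups, then $M$ contains at most $10n_0+10f\le30(|Z|+f)$ cut vertices, as required.

Consider a group $x_1,\dots,x_{10}$. For $i<j$, let $U_{i,j}$ be the set of vertices, other than $x_i$ and $x_j$, of the blocks lying between $x_i$ and $x_j$ in $\mathcal T$. All nodes between $x_i$ and $x_j$ are unmarked, so (i) gives $N_C(U_{i,j})\subseteq\{x_i,x_j\}$. If all blocks between $x_3$ and $x_8$ were single edges, then $x_4,\dots,x_7$ would be four vertices of $M$ on one thread of $C$, which is impossible. So one of these blocks has at least three vertices. It has only two cut vertices, so it contains a non-cut vertex $y\in U_{3,8}$. Choose one such $y$ for each group. By (ii), these vertices form a leaf set $Y'$ of $C$, and it remains to show that $Y'$ is free.

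Suppose that $N_C(a)\subseteq Y'$ for some $a\in A_0$. Let $y$ and $y'$ be two neighbours of $a$ in $G_a$, and let $x_1,\dots,x_{10}$ be the group of $y$. Note that $Y'\cap U_{1,10}=\{y\}$. The connected graph $G_a-a\subseteq C$ contains $y\in U_{2,9}$ and $y'\notin U_{2,9}$, so it contains $x_2$ or $x_9$. By symmetry, say it contains $x_2$. The set $U_{1,3}$ contains $x_2$ and no neighbour of $a$. Hence $G_a-\{x_1,x_3\}$ has no path from $x_2$ to $a$, although $G_a$ is $3$-connected. This is a contradiction. \claimend

\begin{claim}\label{almost}
A uniformly random $s$-subset of $M$ is a leaf set of $C$ with probability $1-o(1)$.
\end{claim}

Choose distinct vertices $v_1,\dots,v_s\in M$ uniformly at random, and let $R_j=\{v_1,\dots,v_j\}$. The set $R_0=\varnothing$ is a leaf set. If $R_j$ is a leaf set and $R_{j+1}$ is not, then $v_{j+1}$ is a cut vertex of $C-R_j$, or it is the only neighbour in $C-R_j$ of some vertex of $R_j$. By Claim~\ref{cuts}, this event has probability at most
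\[
\frac{30\,\mathbb E|N_{C^*}(R_j)|+30f+s}{m-s}.
\]
The expectation is $O(1)$ by \eqref{eq:sparse}, and $f=o(m)$ by Claim~\ref{free}. Summing over $j<s$ proves the claim. \claimend

We finish with the averaging argument of \cite{KNS64}. Fix $q\ge s$ and let $Q$ be a uniformly random $q$-subset of $M$. By Claim~\ref{almost}, with probability $1-o(1)$ every $s$-subset of $Q$ is a leaf set of $C$. In that case Claim~\ref{free} shows that $Q$ contains at least $T(q,s,k)$ of the sets $e_a$. Taking expectations,
\[
d\binom qk\Big/\binom mk\ge(1-o(1))\,T(q,s,k).
\]
As $q$ can be taken arbitrarily large, $d\ge(t-o(1))\binom mk$. Hence $m\le(1+o(1))(k!\,d/t)^{1/k}$, and \eqref{eq:count} gives the lower bound on $\Delta$.
\end{proof}

The case $g=k-1$ describes equality in Theorem~\ref{munaro}.

\begin{corollary}
For fixed $k\ge3$ and $d\to\infty$, the least maximum degree of a connected graph $G$ with $\VCc{k}(G)=d=\ell(G)-k+1$ is $(1+o(1))\,k\,(k!)^{-1/k}d^{1-1/k}$.
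\end{corollary}

\section{Conclusion}

For $3\le k<\Delta$, the term $k-1$ in Munaro's bound is the first of two: the least gap between $\ell(G)$ and the size $d$ of a shattered set has order $k+\theta d$. Some constants remain open. For fixed $k$ we have not found the best value of $c_k$ in Theorem~\ref{main}, and we do not expect the factor $76/77$ in Theorem~\ref{planar} to be optimal. By Theorem~\ref{turan}, finding the leading constant of $\Delta_k(d,g)$ explicitly for $g\ge k\ge3$ is equivalent to finding $t(g+1,k)$, which is Tur\'an's problem for complete hypergraphs; see \cite{LP25}. Finally, Claim~\ref{cuts} relies on vertex connectivity, and we do not know the leading constant in the analogue of Theorem~\ref{turan} for $k$-edge-connected subgraphs.

\begin{thebibliography}{99}

\bibitem{Alon} N. Alon, Spanning trees with few non-leaves, Israel J. Math. 256 (2023).

\bibitem{BK12} A. V. Bankevich, D. V. Karpov, Bounds of a number of leaves of spanning trees, J. Math. Sci. 184 (2012); arXiv:1111.3266, Theorem~1.

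\bibitem{CWY00} Y. Caro, D. B. West, R. Yuster, Connected domination and spanning trees with many leaves, SIAM J. Discrete Math. 13 (2000) 202--211.

\bibitem{Diestel} R. Diestel, Graph Theory, 5th edition, Springer, 2017.

\bibitem{FR85} P. Frankl, V. R\"odl, Lower bounds for Tur\'an's problem, Graphs Combin. 1 (1985) 213--216.

\bibitem{Harary} F. Harary, The maximum connectivity of a graph, Proc. Natl. Acad. Sci. USA 48 (1962) 1142--1146.

\bibitem{HW87} D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, Discrete Comput. Geom. 2 (1987) 127--151.

\bibitem{KNS64} G. Katona, T. Nemetz, M. Simonovits, On a problem of Tur\'an in the theory of graphs, Mat. Lapok 15 (1964) 228--238.

\bibitem{KW91} D. J. Kleitman, D. B. West, Spanning trees with many leaves, SIAM J. Discrete Math. 4 (1991) 99--106.

\bibitem{KKRUW97} E. Kranakis, D. Krizanc, B. Ruf, J. Urrutia, G. Woeginger, The VC-dimension of set systems defined by graphs, Discrete Appl. Math. 77 (1997) 237--257.

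\bibitem{LP25} X. Liu, O. Pikhurko, A note on the minimum size of Tur\'an systems, arXiv:2501.15457, 2025.

\bibitem{Mader} W. Mader, Existenz $n$-fach zusammenh\"angender Teilgraphen in Graphen gen\"ugend grosser Kantendichte, Abh. Math. Sem. Univ. Hamburg 37 (1972) 86--97.

\bibitem{Munaro} A. Munaro, The VC-dimension of graphs with respect to $k$-connected subgraphs, Discrete Appl. Math. 211 (2016) 163--174; arXiv:1302.6500.

\bibitem{NI92} H. Nagamochi, T. Ibaraki, A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph, Algorithmica 7 (1992) 583--596.

\bibitem{Sid97} A. Sidorenko, Upper bounds for Tur\'an numbers, J. Combin. Theory Ser. A 77 (1997) 134--147.

\bibitem{Simon} H. U. Simon, RTD-conjecture and concept classes induced by graphs, arXiv:2502.09453, 2025.

\bibitem{Spencer} J. Spencer, Tur\'an's theorem for $k$-graphs, Discrete Math. 2 (1972) 183--186.

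\bibitem{VC71} V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971) 264--280.

\end{thebibliography}

\end{document}
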